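\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\dist{\mathop{\rm dist}}
\def\var{\mathop{\rm var}}
\def\h{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf DISCRETE APPROXIMATIONS OF NORM-CONSTRAINED SWEEPING PROCESSES:\\
ALGEBRAIC RATES AND NONCOMPUTABLE OPTIMAL VALUES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\sc Abstract.} We study optimal control of a perturbed sweeping process in which a convex set $C$ is translated by a control confined to a sphere or to a ball. The data are Lipschitzian, the cost does not involve velocities, and there are no endpoint constraints. Nothing then limits the speed or the length of the controls, and we ask whether the optimal value can still be found by discretization. If $C$ is a polyhedron, catching-up approximations with $k$ steps and restricted control increments converge in value at an explicit algebraic rate, which is $k^{-1/3}$ for cones with nonempty interior. If $C$ is compact and semialgebraic over the rationals, and the controls range over a ball starting from its center, an algebraic rate holds if and only if the value is H\"older continuous from the left in the radius. It therefore holds for almost every radius. On the other hand, for sets of this class in one fixed dimension, with rational data, no perturbation, and a linear terminal cost, the optimal values are exactly the upper semicomputable real numbers, for spheres as well as for balls. Hence there is a single problem of this type for which no numerical method has a computable rate of convergence.\\
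{\em Key words and phrases.} Sweeping process, Play-and-stop operator, Norm constraints, Discrete approximations, Convergence rates, Semialgebraic sets, Computability.\\
{\em 2020 Mathematics Subject Classification.} Primary: 49M25, 47J40; Secondary: 03D78, 14P10.}

\section{Introduction and Problem Formulation}

The {\em sweeping process} of Moreau \cite{mor} describes a point that is dragged by a moving convex set. When the set moves by translations, the process is the {\em play-and-stop operator} of hysteresis theory \cite{KP,Kr}. Cao and Mordukhovich \cite{cm} proposed to control both the translation and an additive perturbation:
\begin{equation}\label{sw}
-\dot x(t)\in N\big(x(t);C+u(t)\big)+f\big(x(t),a(t)\big)\ \mbox{ a.e. on }[0,T],\qquad x(0)=x_0,\quad u(0)=u_0.
\end{equation}
Here $N$ is the normal cone of convex analysis, $C\subset\R^n$ is closed and convex, and $x_0-u_0\in C$. In \cite{cm} the set $C$ is a polyhedral cone, and the distinctive feature of the model is the norm constraint $\|u(t)\|=r$. We consider the following {\em problem $(P)$}:
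\begin{equation}\label{cost}
\mbox{minimize }\ J[x,u,a]:=\varphi\big(x(T)\big)+\int_0^T\ell\big(x(t),u(t),a(t)\big)\,dt
\end{equation}
over the solutions of \eqref{sw} with $u\in W^{1,2}$ and measurable $a$, subject to $u(t)\in U$ and $a(t)\in A$. The set $U\ni u_0$ is either the sphere or the closed ball of radius $r>0$ centered at the origin, and $A$ is compact. The infimum in $(P)$ is denoted by $V$.

The purpose of the {\em method of discrete approximations} developed in \cite{cm,chhm} is to replace such problems by finite-dimensional ones. It has since been extended to nonconvex sets and more general controls \cite{cm2,ccmn,cmnp}; for numerical methods in related problems see \cite{nour,pnd}. Its convergence theory relies on {\em a priori bounds for velocities}. The existence theorem of \cite{cm} assumes that $\dot u$ is bounded in $L^2$ along a minimizing sequence, and the discrete problems there are built around a given regular local minimizer. The most recent quantitative statement known to us, \cite[Theorem~5.2]{cmnp}, approximates with order $1/2$ a given process whose velocities have bounded variation.

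The sweeping dynamics provides no such bounds. It is rate independent for $f=0$, so a history of any length fits into $[0,T]$ at no charge unless the cost involves velocities. For $f=0$ and $\ell=0$, problem $(P)$ asks for the extreme state that an elastoplastic element can reach under all loading histories within a given load domain. Estimating such states is a classical concern of shakedown theory \cite{ko}. This paper addresses the question that remains: {\em is the norm constraint alone enough to make $(P)$ solvable by finite-dimensional approximations?}

We use the catching-up scheme with a bound on control increments. Given $k\in\N$, $h:=T/k$, and $\delta>0$, {\em problem $(P_{k,\delta})$} is to minimize
$$
J_k:=\varphi(x_k)+h\sum_{j=0}^{k-1}\ell(x_j,u_j,a_j)
$$
subject to
\begin{equation}\label{disc}
x_{j+1}=\Pi\big(x_j-hf(x_j,a_j);C+u_{j+1}\big),\quad u_j\in U,\quad\|u_{j+1}-u_j\|\le\delta,\quad a_j\in A,
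\end{equation}
where $\Pi$ is the Euclidean projection. Its minimum is denoted by $V_{k,\delta}$. This problem refers to no solution of $(P)$, and it keeps the norm constraint exactly. The explicit scheme of \cite{cm} cannot always do the latter. For $n=1$, $C=(-\infty,0]$, $r=u_0=T=1$, $f\equiv-1$, and irrational $x_0\in(0,1)$, its iterates $x_0+j/k$ step over the boundary, and so it has no feasible solution with $|u_j|=1$.

Under the Lipschitz assumptions of Section~2 we obtain three results.

{\em First}, let $C$ be any convex polyhedron, and let $d$ be the codimension of its recession cone. Theorem~\ref{rate1} gives
$$
|V_{k,\delta}-V|=O\big(k^{-1/(p+1)}\big)\quad\mbox{for}\quad\delta=k^{-1/(p+1)},\quad p=1+(d+1)(d+2)/2.
$$
For the cones of \cite{cm} with nonempty interior the rate is $k^{-1/3}$, whatever the dimension and the number of facets. We assume neither existence nor regularity of minimizers, and we need no relaxation stability or constraint qualification.

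{\em Second}, let $C$ be compact, convex, and semialgebraic over the rationals, let $U$ be the ball, and let $u_0=0$. Theorem~\ref{rate2} shows that the scheme with $\delta=k^{-2/3}$ has an algebraic rate exactly when $V$ is H\"older continuous from the left as a function of $r$. This is so for almost every $r$.

{\em Third}, the exceptions cannot be removed by any numerical method. For the same class of sets, with $f=0$, $\ell=0$, a linear cost, and rational data, Theorem~\ref{main} identifies the optimal values with the infima of computable sequences of rationals. All of these numbers occur in one dimension $n$, for the sphere and for the ball. Some of them cannot be computed. This happens although the horizon is finite, the endpoint is free, and the dynamics is nonexpansive.

Several ingredients have predecessors. In the proof of \cite[Theorem~3.1]{cm} the relative position $x-u$ is held fixed while errors are transferred to the control, and we use this device throughout. Our redistribution of normal reactions resembles the treatment of firing sequences in continuous Petri nets \cite{fh}. Undecidability in control is surveyed in \cite{bt}. The encoding of Diophantine equations by matrix products is standard \cite{bell}. The accumulation of tiny gains over many repetitions underlies inapproximability for probabilistic automata \cite{mhc}, and the form of Theorem~\ref{main} follows the characterization of entropies in \cite{hm}. What we add on the positive side is that histories of arbitrary length can be shortened with polynomial bounds. On the negative side, we build one convex set that enforces a computation against every control satisfying the norm constraint.

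Section~2 contains the assumptions and stability estimates. Section~3 proves the shortening theorems for discrete trajectories, and Section~4 transfers them to feasible solutions of $(P)$. The convergence rates are derived in Section~5, and the noncomputable values are constructed in Section~6. Section~7 lists open questions. We write $\|\cdot\|_\infty$ for the uniform norm and $\var$ for the total variation on $[0,T]$, and we put $\N_0:=\N\cup\{0\}$.

\section{Standing Assumptions and Preliminaries}

The following assumptions are always in force.\smallskip

{\bf(H1)} $A$ is a nonempty compact subset of a Euclidean space. The mapping $f$ is continuous, and it is Lipschitzian in $x$ uniformly in $a\in A$.\smallskip

{\bf(H2)} $\varphi$ and $\ell$ are continuous. On bounded sets they are Lipschitzian in $x$ and in $(x,u)$, respectively, uniformly in $a\in A$.\smallskip

\noindent The set $C$ belongs to one of two classes.\smallskip

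{\bf(C1)} $C=\{y\mid\la x_i^*,y\ra\le c_i,\ i=1,\ldots,m\}$, where $\|x_i^*\|=1$.\smallskip

{\bf(C2)} $C$ is compact, convex, and described by finitely many polynomial inequalities with rational coefficients.\smallskip

\noindent The letter $K$ and the symbol $O(\cdot)$ refer to constants that depend only on the problem data. Each pair of controls generates a unique solution of \eqref{sw}, by \cite[Theorem~1]{et}. A {\em process} is a solution $(x,u,a)$ with $a(t)\in A$ and $\|u\|_\infty\le r+1$. It is {\em feasible} if $u(t)\in U$.

We use the Lipschitz continuity of the polyhedral play \cite{KP,di,Kr}. Under (C1) there is a constant $K_C$ with the following property. If absolutely continuous pairs $(\xi,v)$ and $(\xi',v')$ have the same initial values and satisfy $-\dot\xi\in N(\xi-v;C)$ and $-\dot\xi'\in N(\xi'-v';C)$ a.e., then
\begin{equation}\label{lip}
\max_{[0,t]}\|\xi-\xi'\|\le K_C\max_{[0,t]}\|v-v'\|\quad\mbox{for all }t.
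\end{equation}
For a polyhedron without interior points one applies this result in its affine hull.

\begin{proposition}{\bf(stability of processes).}\label{stab} The trajectories of all processes are uniformly bounded. For two processes with costs $J$ and $J'$ put $\Delta:=\|u-u'\|_\infty+{\rm meas}\{a\ne a'\}$. Then $\|x-x'\|_\infty+|J-J'|$ is at most $K\Delta$ under {\rm(C1)}, and at most $K\sqrt{\Delta(1+\var u+\var u')}$ under {\rm(C2)}.
\end{proposition}
{\bf Proof.} Put $w(t):=\int_0^tf(x,a)$, $\xi:=x+w$, and $y:=x-u$. Then
\begin{equation}\label{pair}
y(t)\in C,\qquad-\dot\xi(t)\in N\big(y(t);C\big)\ \mbox{ a.e.},
\end{equation}
so $\xi$ is the play of $v=u+w$. Assume (C1). Comparison with the constant input $u_0$ in \eqref{lip} gives $\|x(t)\|\le K+K\int_0^t\|x\|$. Comparison of the two processes then gives $\|x(t)-x'(t)\|\le K\Delta+K\int_0^t\|x-x'\|$. Gronwall's lemma applies to both inequalities.

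Under (C2), boundedness follows from $x\in C+u$. Since $\la\dot\xi,\dot y\ra=0$ a.e., we have $\|\dot\xi\|\le\|\dot u\|+K$. Monotonicity of the normal cone yields
$$
\frac12\frac d{dt}\|x-x'\|^2\le\big(\|\dot u\|+\|\dot u'\|+K\big)\|u-u'\|_\infty+K\|x-x'\|^2+K{\bf1}_{\{a\ne a'\}},
$$
and Gronwall's lemma applies again. The cost estimates follow from (H2). \h

The passage to \eqref{pair} can be reversed. Let a Lipschitzian pair $(\xi,y)$ satisfy \eqref{pair} and start at $(x_0,x_0-u_0)$. Given $a(\cdot)$, define its {\em lift} by
\begin{equation}\label{lift}
x(t)=\xi(t)-\int_0^tf(x,a),\qquad u:=x-y.
\end{equation}
The lift solves \eqref{sw}. By Gronwall's lemma, each bounded measurable $\hat x$ satisfies
\begin{equation}\label{res}
\|x-\hat x\|_\infty\le K\sup_t\Big\|\hat x(t)-\xi(t)+\int_0^tf(\hat x,a)\Big\|.
\end{equation}

The discrete counterpart of \eqref{pair} is a {\em chain}, that is, a sequence $(\xi_j,y_j)$, $j=0,\ldots,N$, with
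$$
y_j\in C,\qquad\eta_j:=\xi_{j-1}-\xi_j\in N(y_j;C).
$$
A chain is determined by its initial point and its list of {\em steps} $(y_j,\eta_j)$. We call $\eta_j$ the {\em reaction} of the step. A step is {\em interpolated} by first moving $y$ linearly with $\xi$ fixed, and then moving $\xi$ linearly with $y$ fixed. The resulting pair satisfies \eqref{pair}.

\begin{proposition}{\bf(discretization error).}\label{err} Let $\delta+h$ be small, and let $(x_j,u_j,a_j)$ satisfy \eqref{disc}. Let $(x,u,a)$ be a feasible process with $u(jh)=u_j$, $\|\dot u\|\le2\delta/h$, and $a=a_j$ on $[jh,(j+1)h)$. Then $|J-J_k|\le KE$, where
$$
E:=\delta+h\ \mbox{ under {\rm(C1)}},\qquad E:=\sqrt k\,(\delta+h)\ \mbox{ under {\rm(C2)}}.
$$
In particular, $V\le V_{k,\delta}+KE$.
\end{proposition}
{\bf Proof.} Put $f_j:=f(x_j,a_j)$. The points $\xi_j:=x_j+h\sum_{i<j}f_i$ and $y_j:=x_j-u_j$ form a chain. Both $\|\eta_{j+1}\|$ and $\|y_{j+1}-y_j\|$ are at most $\delta+h\|f_j\|$. Interpolate each step over its mesh interval. The $x_j$ are uniformly bounded. This is clear under (C2), while under (C1) it follows from the inequality $\|x_{j+1}\|\le K+Kh\sum_{i\le j}\|x_i\|$ given by \eqref{lip}.

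Let $(x',u',a)$ be the lift of the interpolated chain. By \eqref{res}, applied to the step function with values $x_j$, we have $(x',u')=(x_j,u_j)+O(\delta+h)$ on the $j$th interval. So its cost is $J_k+O(\delta+h)$. Moreover, $\|u-u'\|_\infty=O(\delta+h)$ and $1+\var u+\var u'=O(k(\delta+h))$. Proposition~\ref{stab} gives the estimate. For the last assertion, join the $u_j$ by segments or by shortest arcs. \h

\section{Shortening of Discrete Trajectories}

A chain is called an {\em $\ve$-chain} if, for all $j$,
$$
\|\eta_j\|\le\ve,\qquad\|y_j-y_{j-1}\|\le\ve,\qquad\dist(\xi_j-y_j;U)\le\ve.
$$
We want to replace an $\ve$-chain of any length by a short one. It is not enough to delete almost closed loops, because their small displacements may add up to the whole motion. The deleted reactions have to be restored at other steps. We do this by editing the list of steps. At a retained point the component $y$ is then unchanged, and the change of $\xi$ is called the {\em offset}.

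Both theorems of this section use the following {\em erasure procedure}. Suppose that consecutive subchains $B_1,\ldots,B_M$ have initial points labeled by elements of a finite set. Keep the last $B_i$ that has the label of $B_1$, delete its predecessors, and repeat from $B_{i+1}$. The kept subchains have distinct labels, and $B_M$ is among them. Each deleted stretch, called a {\em gap}, joins two points with the same label and is directly followed by a kept subchain.

Assume (C1) first. Write each reaction as $\eta_j=\sum_i\lambda_{ji}x_i^*$, where $\lambda_{ji}\ge0$ and only constraints active at $y_j$ occur. Step $j$ {\em uses} the index $i$ if $\lambda_{ji}>0$. For $I\subset\{1,\ldots,m\}$ let $W_I$ be the lineality space of the cone generated by $\{x_i^*\mid i\in I\}$. This cone is pointed modulo $W_I$. So we can fix $g_I\perp W_I$ with $\la g_I,x_i^*\ra\ge1$ for all $i\in I$ such that $x_i^*\notin W_I$. Put
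\begin{equation}\label{pd}
p_d:=1+(d+1)(d+2)/2,\quad\mbox{so that}\quad p_{-1}=1,\quad p_d=p_{d-1}+d+1.
\end{equation}

\begin{theorem}{\bf(shortening for polyhedra).}\label{sh1} Assume {\rm(C1)} and fix $R>0$. There is $K$ with the following property. Let $0<\ve\le1$, and let an $\ve$-chain with $\|\xi_j\|\le R$ use only indices from $I$. Then some $K\ve$-chain has the same endpoints and at most
$$
K\big(\ve+\la g_I,\xi_0-\xi_N\ra\big)\,\ve^{-p_d}
$$
steps, where $d=\dim W_I$.
\end{theorem}
{\bf Proof.} We argue by induction on $d$; the case $d=0$ is included in the argument. Write $W=W_I$ and $g=g_I$, and call $i\in I$ {\em outer} if $x_i^*\notin W$.

{\em Pieces, runs, and blocks.} We have $0\le\la g,\eta_j\ra\le\|g\|\ve$. Hence the chain splits into at most $1+\la g,\xi_0-\xi_N\ra/\ve$ {\em pieces}, in each of which the coefficients $\lambda_{ji}$ of outer indices have sum $O(\ve)$. By \eqref{pd} it suffices to shorten one piece to $O(\ve^{-d-p_{d-1}})$ steps.

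Mark the first step of the piece that uses each outer index. The marked steps separate at most $m+1$ {\em runs}. Split each run successively into {\em blocks} and a tail. A block is a shortest nonempty sequence of steps whose used normals generate a cone containing $W$. The tail, and each block without its last step, are either empty or have a lineality space of dimension less than $d$.

{\em Erasure.} Divide $\R^n$ into cubes of diameter $\ve$. The points $\xi_j$ of the piece lie within $O(\ve)$ of a translate of $W$, and so they meet $O(\ve^{-d})$ cubes. If $\xi_j$ is in the cube with center $c$, then $y_j$ belongs to
$$
Y(c,\ve):=\big\{y\in C\mid\dist(c-y;U)\le2\ve\big\}.
$$
These sets form a bounded semialgebraic family. Therefore they have $O(1)$ connected components, and any two points of a component are joined in it by a curve of length $O(1)$; see \cite[Chapter~4]{yc}. Label $(\xi_j,y_j)$ by its cube and its component, and apply the erasure procedure to the blocks of each run. This keeps $O(\ve^{-d})$ blocks. Bridge each gap by $O(1/\ve)$ steps with zero reactions along such a curve.

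{\em Restoring the reactions.} The total reaction of a gap has norm at most $\ve$. It is the sum of an outer part of norm $O(\ve)$ and a vector $w\in W$, so $\|w\|=O(\ve)$. By Carath\'eodory's theorem, $w$ is a nonnegative combination of linearly independent normals used in the next kept block. The coefficients are $O(\ve)$, since there are only finitely many independent subsets of the $x_i^*$. Add each coefficient at the first step of that block which uses the corresponding index. Also, for each outer $i$, add the sum of all its deleted coefficients at its marked step.

Every added normal is active where it is added, so we obtain a chain. At any point, the offset comes from at most one vector $w$ that is not yet restored and from outer coefficients with sum $O(\ve)$. Thus it is $O(\ve)$ throughout, and it is zero at the end of the piece.

{\em Induction.} In each kept block retain the last step and the first use of each index. The $O(1)$ subchains between these steps, and the tails, are translates of subchains of the original chain. They are empty if $d=0$. Otherwise the induction hypothesis replaces each of them by $O(\ve^{-p_{d-1}})$ steps without changing its endpoints. Since $p_{d-1}\ge1$, the whole piece becomes an $O(\ve)$-chain with $O(\ve^{-d-p_{d-1}})$ steps. \h

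For curved sets, a small vector in the cone generated by the normals may require large coefficients. The next estimates control this effect. Assume (C2), and let $1/\ve\ge2$ be an integer. A {\em cell} is a nonempty intersection of $C$ with a closed cube of the grid $(\ve/n)\mathbb Z^n$. For a family ${\cal S}$ of cells, let $\Gamma({\cal S})$ be the closed convex cone generated by all the normals to $C$ at points of these cells. Denote its lineality space by $W({\cal S})$.

\begin{proposition}{\bf(algebraic bounds for cones of normals).}\label{alg} Under {\rm(C2)} there is $p_*$, depending only on $C$, such that the following hold for all $\ve$ and ${\cal S}$ as above.

{\bf(i)} If $0<\theta\le\ve$, each $w\in\Gamma({\cal S})$ is within $\theta\|w\|$ of a sum of $n$ normals at points of cells from ${\cal S}$ whose norms have sum at most $\theta^{-p_*}\|w\|$.

{\bf(ii)} If $\pi$ is the orthogonal projection onto $W({\cal S})^\perp$ and $w_j\in\Gamma({\cal S})$, then $\sum_j\|\pi w_j\|\le\ve^{-p_*}\|\sum_jw_j\|$.
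\end{proposition}
{\bf Proof.} Fix a first-order formula over the real field, with rational coefficients and some parameters. Suppose that it defines a single real number when the parameters are fractions with numerators and denominators bounded by $H\ge2$. Then this number is at most $H^p$, where $p$ depends only on the formula. Indeed, by quantifier elimination \cite{bpr} the formula is a combination of sign conditions on finitely many fixed polynomials. The number is a root of one of them that does not vanish identically at the given parameters, since otherwise all the signs would be locally constant. The nonzero coefficients of this polynomial lie in absolute value between two fixed powers of $H$, and Cauchy's root bound applies.

By Carath\'eodory's theorem and the finiteness of ${\cal S}$, the cone $\Gamma({\cal S})$ is the union of the cones $\Gamma({\cal T})$ over subfamilies with at most $n$ cells. In (i) we may therefore suppose that ${\cal S}$ has at most $n$ cells, that $\|w\|=1$, and that $1/\theta$ is an integer. The least bound for the sum of the norms that serves all such $w$ is finite, by compactness. It is defined by a fixed formula whose parameters are $\ve$, $\theta$, and the vertices of the cubes. This proves (i).

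For (ii), the cone $\pi\Gamma({\cal S})=\Gamma({\cal S})\cap W({\cal S})^\perp$ is closed and pointed, and we may suppose that it is nontrivial. Let $\sigma>0$ be the distance from the origin to the convex hull of its unit vectors. Then $\sigma\sum\|\pi w_j\|\le\|\sum w_j\|$. The distance is attained at a combination of $n+1$ unit vectors. These vectors, a basis of $W({\cal S})$, and the negatives of the basis vectors all lie in $\Gamma({\cal T})$ for a subfamily with at most $n(3n+1)$ cells. This subfamily has the same lineality space and the same $\sigma$. So $1/\sigma$ is also defined by a fixed formula. \h

\begin{theorem}{\bf(shortening for semialgebraic sets).}\label{sh2} Under {\rm(C2)} there is $p$, depending only on $C$ and on an upper bound for $r$, with the following property. Let $1/\ve\ge2$ be an integer and $0<\theta\le\ve$. Every $\ve$-chain can be replaced by a $(2\ve+\theta)$-chain that has at most $\theta^{-p}$ steps, the same initial point, the same final $y$, and a final $\xi$ within $\theta$ of the original one.
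\end{theorem}
{\bf Proof.} Assign to each step a cell containing $y_j$. Each subchain then has a cone $\Gamma$ and a lineality space. We use induction on the dimension of the lineality space $W$ of the whole chain. Call a subchain {\em simple} if it is empty or its lineality space is a proper subspace of $W$. Call a number {\em moderate} if it is bounded by a fixed power of $1/\theta$.

All points $(\xi_j,y_j)$ lie in a fixed bounded set, which is covered by $P(\rho)=O(\rho^{-2n})$ cubes of diameter $\rho\le1$. Let $\pi$ be the projection onto $W^\perp$. By Proposition~\ref{alg}(ii), $\sum\|\pi\eta_j\|\le\Lambda$ for a moderate $\Lambda\ge1$. Put
$$
\theta_0:=\theta/10,\qquad\theta_1:=\theta_0/\Lambda,\qquad\gamma:=\theta_0\theta_1^{p_*}.
$$
A {\em detour} after step $j$ is a pair of additional steps $(y,\eta)$, $(y_j,0)$, where $y$ is in the cell of $y_j$ and $\eta\in N(y;C)$.

{\em Step 1: pieces, runs, and blocks.} At most $\Lambda/\gamma$ single steps separate the chain into pieces on which $\sum\|\pi\eta_j\|\le\gamma$. Leave the simple pieces as they are for now. In every other piece mark the first step in each of its cells. The marked steps separate runs, and the total number of runs has a moderate bound $H_1\ge1$. Split each run into blocks and a simple tail, a block being a shortest nonempty subchain with lineality space $W$. Put
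$$
\theta_2:=\frac{\theta_0}{H_1P(\theta_0)},\qquad\nu:=\lceil\theta_2^{-p_*}\rceil,\qquad\rho:=\theta_2/\nu.
$$
Collect the blocks of a run into groups of $P(\rho)$ consecutive blocks, and retain the fewer than $P(\rho)$ blocks left over. By the pigeonhole principle each group contains a {\em loop}, that is, a nonempty sequence of consecutive blocks whose endpoints are within $\rho$ of each other.

{\em Step 2: erasure and restoration along $W$.} Apply the erasure procedure to the groups of each run, with cubes of diameter $\theta_0$ as labels. There are at most $H_1P(\theta_0)$ gaps. Replace each gap by one step with zero reaction to its final $y$. The deleted total reaction $w$ has $\|w\|\le\theta_0$.

The vector $w-\pi w\in W$ belongs to the cone of the loop in the next kept group. Proposition~\ref{alg}(i) approximates it within $\theta_2$ by $n$ normals from the cells of this loop, with total norm at most $\nu\theta_0$. Traverse the loop $\nu$ times instead of once, returning to its initial $y$ between passes by a step with zero reaction. On each pass make $n$ detours that carry the fraction $1/\nu$ of these normals. This restores $w-\pi w$ with error at most $\theta_2+\nu\rho=2\theta_2$. The errors from all the gaps have sum at most $2\theta_0$.

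{\em Step 3: restoration across $W$.} Let $w'$ be the sum of the vectors $\pi w$ over the gaps of one piece. Then $\|w'\|\le\gamma$. Also $w'$ belongs to the cone of the piece, because this cone contains $W$. Proposition~\ref{alg}(i) approximates $w'$ within $\theta_1\|w'\|$ by $n$ normals with total norm at most $\theta_0$. Insert them by detours at the marked steps. The errors from all the pieces have sum at most $\theta_1\Lambda=\theta_0$.

Besides the accumulated errors, four terms contribute to the offset at a given point. They are the unrestored fraction of the current $w-\pi w$, the detours of the current pass, the vectors $\pi w$ deleted so far in the current piece, and the detours of Step~3 in this piece. Each has norm at most $\theta_0$. So the offset never exceeds $7\theta_0$.

{\em Step 4: induction.} A block without its last step is simple. Hence the edited list consists of at most $H_2$ single steps and copies of simple subchains of the original chain, where $H_2\ge1$ is moderate. Shorten each nonempty copy by the induction hypothesis with accuracy $\theta_0/H_2$. There are no such copies if $W=\{0\}$. The offset is now at most $8\theta_0$, and the number of steps is moderate. A detour changes $y$ by at most $\ve$ and has a reaction of norm at most $\theta_0$. Therefore the result is a $(2\ve+\theta)$-chain. \h

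\section{Approximation of Feasible Solutions}

We now approximate the cost of an arbitrary feasible process by that of a process with controlled speed. The constants do not depend on the process.

\begin{theorem}{\bf(uniform approximation with bounded speed).}\label{slow} Under {\rm(C1)} or {\rm(C2)} there are $K$, $p\ge1$, and $\ve_0>0$ with the following property. For every feasible process $(x,u,a)$ and every $\ve\in(0,\ve_0]$ there is a process $(\tilde x,\tilde u,\tilde a)$ such that
$$
\dist\big(\tilde u(t);U\big)\le K\ve,\qquad\|\dot{\tilde u}(t)\|\le K\ve^{-p},\qquad\big|J[\tilde x,\tilde u,\tilde a]-J[x,u,a]\big|\le K\ve,
$$
and $\tilde a$ is a step function with at most $K/\ve$ jumps. Under {\rm(C1)} one can take $p=p_d$, where $d$ is the codimension of the recession cone of $C$. Under {\rm(C2)} the constants are uniform for bounded $r$.
\end{theorem}
{\bf Proof.} Recall that the mean of an integrable function with values in $\R^{n+1}$ is a convex combination of $n+2$ of its values, which can be taken outside any given null set of times. Let $w,\xi,y$ be as in \eqref{pair}. Split $[0,T]$ into $\lceil T/\ve\rceil$ equal intervals, and apply this fact to $(f,\ell)$ along the process on each interval. We get times $0=s_0\le s_1\le\ldots\le s_{M+1}=T$ with $M=O(1/\ve)$ and $s_{l+1}-s_l\le2\ve$. We also get weights $\omega_1,\ldots,\omega_M\ge0$ with sum $T$ such that
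\begin{equation}\label{quad}
\sum_{i=1}^l\omega_if\big(x(s_i),a(s_i)\big)=w(s_l)+O(\ve),\qquad\sum_{i=1}^M\omega_i\ell\big(x(s_i),u(s_i),a(s_i)\big)=\int_0^T\ell\,dt.
\end{equation}

Subdivide $[s_l,s_{l+1}]$ into intervals on which $\xi$ and $y$ have variation at most $\ve$, and apply the same fact to $(-\dot\xi,\|\dot\xi\|)$. On each interval it expresses the decrement of $\xi$ as a sum of normals at points $y(t)$ of that interval, with total norm at most $\ve$. This gives a chain from $(\xi,y)(s_l)$ to $(\xi,y)(s_{l+1})$. After subtracting $w(s_l)$ from its first component, it is a uniformly bounded $O(\ve)$-chain.

Shorten these chains and concatenate their lists of steps. Under (C1), use Theorem~\ref{sh1} with $I=\{1,\ldots,m\}$. Then $W_I$ is the orthogonal complement of the span of the recession cone. The terms with $g_I$ telescope, and we obtain $N=O(\ve^{-p_d})$ steps. Under (C2), use Theorem~\ref{sh2} with $\theta=\ve^2$. The endpoint errors have sum $O(\ve)$, and $N=O(\ve^{-p})$ for some $p$. In both cases the new chain passes through marked points $(\xi(s_l)+O(\ve),y(s_l))$.

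Interpolate each step in time $\ve T/N$, and rest at the $l$th marked point for time $(1-\ve)\omega_l$, $l=1,\ldots,M$. The resulting pair $(\tilde\xi,\tilde y)$ on $[0,T]$ satisfies \eqref{pair} and has speed $O(N)$. Let $l(t)$ be the index of the last marked point reached by time $t$, and put
$$
\tilde a(t):=a(s_{l(t)}),\qquad\hat x(t):=\tilde\xi(t)-w(s_{l(t)}).
$$
Then $\dist(\hat x-\tilde y;U)=O(\ve)$. Hence $\hat x$ is uniformly bounded, by \eqref{lip} or by compactness of $C$. During the $l$th rest we have $\hat x=x(s_l)+O(\ve)$, and the time spent in motion is $\ve T$. So \eqref{quad} gives $\int_0^tf(\hat x,\tilde a)=w(s_{l(t)})+O(\ve)$.

Let $(\tilde x,\tilde u,\tilde a)$ be the lift of $(\tilde\xi,\tilde y)$. By \eqref{res}, $\tilde x=\hat x+O(\ve)$. This and \eqref{lift} prove the assertions about $\tilde u$. Finally, $\tilde x(T)=x(T)+O(\ve)$, and $(\tilde x,\tilde u)=(x,u)(s_l)+O(\ve)$ during the $l$th rest. The cost estimate follows from \eqref{quad} and (H2). \h

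\section{Convergence Rates for Discrete Approximations}

The controls given by Theorem~\ref{slow} violate the norm constraint slightly. For polyhedra this is repaired by projection.

\begin{theorem}{\bf(algebraic rate for polyhedra).}\label{rate1} Assume {\rm(H1)}, {\rm(H2)}, and {\rm(C1)}, and let $U$ be the sphere or the ball. Let $d$ be the codimension of the recession cone of $C$, and put $p=p_d$. There are $K$ and $\delta_0>0$ such that
$$
|V_{k,\delta}-V|\le K\delta\quad\mbox{whenever}\quad0<\delta\le\delta_0\ \mbox{ and }\ k\ge\delta^{-p-1}.
$$
Optimal controls of $(P_{k,\delta})$, extended as in Proposition~{\rm\ref{err}}, are feasible and $K\delta$-optimal for $(P)$.
\end{theorem}
{\bf Proof.} Since $h=O(\delta^3)$, Proposition~\ref{err} gives $V\le V_{k,\delta}+K\delta$.

For the opposite estimate, take any feasible process, with cost $J$. Apply Theorem~\ref{slow} with $\ve=K_1\delta$, where $K_1$ is chosen below. The projection onto $U$ is $2$-Lipschitzian near $U$. Replacing $\tilde u$ by its projection gives a feasible control with speed at most $K\ve^{-p}$. Its increments over mesh intervals are at most $KTK_1^{-p}\delta$, which does not exceed $\delta$ for a large fixed $K_1$. Sampling $\tilde a$ at the mesh points changes it on a set of measure $O(h/\ve)=O(\delta)$. By Propositions~\ref{stab} and~\ref{err}, the sampled controls have discrete cost at most $J+K\delta$. Taking the infimum gives $V_{k,\delta}\le V+K\delta$. The last assertion follows from Proposition~\ref{err}. \h

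For curved sets we make room for the violation by starting from a smaller ball. From now on put $V_k:=V_{k,\delta}$ with $\delta=k^{-2/3}$. Under (C2), the error in Proposition~\ref{err} is then $E=O(k^{-1/6})$.

\begin{theorem}{\bf(criterion for an algebraic rate).}\label{rate2} Assume {\rm(H1)}, {\rm(H2)}, and {\rm(C2)}. Let $U$ be the ball of radius $r$ and let $u_0=0$. Write $V(r)$ and $V_k(r)$ for the optimal values. For each $r>0$ the following are equivalent.

{\bf(i)} $|V_k(r)-V(r)|=O(k^{-\alpha})$ as $k\to\infty$, for some $\alpha>0$.

{\bf(ii)} $V(r-\tau)-V(r)=O(\tau^{\alpha'})$ as $\tau\downarrow0$, for some $\alpha'>0$.

\noindent Both properties hold for almost every $r>0$.
\end{theorem}
{\bf Proof.} We always have $V(r)\le V_k(r)+Kk^{-1/6}$ for large $k$.

Assume (ii), and put $\tau:=k^{-1/(4p)}$ with $p$ from Theorem~\ref{slow}. Apply that theorem to a $\tau$-optimal process for the radius $r-\tau$, with $\ve$ a small fixed multiple of $\tau$. The new process is feasible for the radius $r$. Its control has speed $O(k^{1/4})$, which is less than $\delta/h$ for large $k$. Sampling changes $\tilde a$ on a set of measure $O(k^{-3/4})$. Propositions~\ref{stab} and~\ref{err} give
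$$
V_k(r)\le V(r-\tau)+K\tau+Kk^{-1/6},
$$
and (i) follows.

Assume (i). By Proposition~\ref{err} there is a feasible process with $\var u=O(k^{1/3})$ and with cost at most $V(r)+O(k^{-\alpha}+k^{-1/6})$. Replace $u$ by $(1-\tau/r)u$. By Proposition~\ref{stab} the cost changes by $O(\sqrt{\tau k^{1/3}})$. The choice $k=\lceil1/\tau\rceil$ yields (ii).

Finally, $V(\cdot)$ is finite and nonincreasing. It is therefore differentiable almost everywhere, and (ii) holds at each point of differentiability. \h

\section{Noncomputable Optimal Values}

A real number is {\em computable} if an algorithm returns rational approximations to it with any prescribed accuracy. It is {\em upper semicomputable} if it is the infimum of a computable sequence of rationals. The second class is strictly larger \cite{sp}. For instance, it contains $-\sum_{i\in H}4^{-i}$, where $H\subset\N$ is the halting set.

We call $(P)$ a {\em rational Mayer problem} if (C2) holds, $f=0$, $\ell=0$, $\varphi$ is linear with rational coefficients, and $x_0,u_0,r$ are rational. By rate independence, the value of $T$ is then irrelevant.

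\begin{theorem}{\bf(characterization of optimal values).}\label{main}

{\bf(i)} In every rational Mayer problem $V_k\to V$, and $V$ is upper semicomputable.

{\bf(ii)} There is $n$ such that every upper semicomputable number is the optimal value of a rational Mayer problem in $\R^n$ in which $U$ is the unit sphere. The same holds for the unit ball with $u_0=0$. The set $C$ can be taken to have nonempty interior and to be defined by polynomial inequalities whose active gradients are linearly independent at each of its points.
\end{theorem}

Consider a problem from (ii) whose value is not computable. If $v_k$ and $\omega_k\to0$ are computable sequences, then $|v_k-V|=O(\omega_k)$ is impossible, since such an estimate would compute $V$. Thus no numerical method has a computable rate of convergence for this problem. The values $V_k$ do converge, but even the bound $|V_k-V|=O(1/\log\log k)$ fails.

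The proof requires two propositions. The first one encodes a number in the flows of {\em symmetric} matrices. Symmetry is needed because normal reactions are gradients. It means that each operation comes together with its transpose, and so we design an invariant cone in which the transposes are harmless.

\begin{proposition}{\bf(encoding by symmetric matrices).}\label{mat} Let $0<\beta<1/2$, and let $-\beta$ be upper semicomputable. There are a closed convex cone ${\cal K}\subset\R^{n_0}$, a finite family ${\cal M}$ of rational symmetric matrices of norm at most $1/2$, rational vectors $z^0\in{\cal K}$ and $e\in{\rm int}\,{\cal K}$ with $\|z^0\|^2=2$, and a coordinate function $g$ with the properties below. Here $G$ is the projection that sets the coordinate $g$ to zero.

{\bf(a)} $S{\cal K}\subset{\cal K}$ for all $S\in{\cal M}$, and $G{\cal K}\subset{\cal K}$.

{\bf(b)} $\la e,z\ra\ge\|z\|/2$ and $g(z)^2\le\beta\|z\|^2$ for all $z\in{\cal K}$.

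{\bf(c)} The supremum of $g(z)^2/\|z\|^2$ over all $z=\exp(t_NS_N)\cdots\exp(t_1S_1)z^0$, with $N\in\N$, $t_i\ge0$, and $S_i\in{\cal M}$, equals $\beta$.

\noindent The dimension $n_0$ and the size of ${\cal M}$ do not depend on $\beta$.
\end{proposition}
{\bf Proof.} Put $\alpha:=\sqrt{\beta/(1-\beta)}\in(0,1)$. The set of $(m_1,m_2)\in\N_0^2$ with $m_1<\alpha(m_2+1)$ is recursively enumerable. By the Davis--Putnam--Robinson--Matiyasevich theorem, it is the projection of the set of zeros in $\N_0^\nu$ of an integer polynomial $D$. The number $\nu$ and a bound for the degree can be fixed independently of the set; see \cite{ma}. Take an integer $c\ge1/\alpha$ and put
$$
P_1(m):=m_1,\qquad P_2(m):=m_2+1+c\,m_1D(m)^2.
$$
On $\N_0^\nu$ we have $0\le P_1\le\alpha P_2$ and $\sup P_1/P_2=\alpha$.

Let $\mu(m)$ be the vector of all monomials in $m$ up to a fixed degree not less than $\deg P_2$. Then $P_j(m)=\la\pi_j,\mu(m)\ra$ for integer vectors $\pi_j$, and $\|\mu(0)\|=1$. Increasing $m_i$ by one multiplies $\mu(m)$ by an integer matrix $A_i$. Let $\Theta$ be the closed convex cone generated by all $\mu(m)$, so that $A_i\Theta\subset\Theta$. Choose an integer $\Lambda$ with $\Lambda\ge\|A_i\|$ for all $i$ and $\alpha\Lambda\ge\|\pi_1\|+\|\pi_2\|$. Define the closed convex cones
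\begin{align*}
{\cal K}_1&:=\big\{(\mu,\sigma_1,\sigma_2)\mid\sigma_1\ge0,\ \|\mu\|\le\sigma_1+\sigma_2,\ \dist(\mu;\Theta)\le\sigma_2\big\},\\
{\cal K}_2&:=\big\{(g_1,g_2)\in\R^2\mid|g_1|\le\alpha g_2\big\},
\end{align*}
and the linear maps
\begin{align*}
M_i(\mu,\sigma_1,\sigma_2)&:=\big(A_i\mu,\ \Lambda(\sigma_1+\sigma_2),\ \Lambda\sigma_2\big),\quad i=1,\ldots,\nu,\\
L(\mu,\sigma_1,\sigma_2)&:=\big(\la\pi_1,\mu\ra,\ \la\pi_2,\mu\ra+\Lambda\sigma_2\big).
\end{align*}
The inclusion $M_i{\cal K}_1\subset{\cal K}_1$ follows from $A_i\Theta\subset\Theta$ and $\|A_i\|\le\Lambda$. Comparing $\mu$ with its projection onto $\Theta$ gives
$$
|\la\pi_1,\mu\ra|\le\alpha\la\pi_2,\mu\ra+(\|\pi_1\|+\|\pi_2\|)\sigma_2\quad\mbox{on }{\cal K}_1,
$$
so $L{\cal K}_1\subset{\cal K}_2$. The transposes are
$$
M_i^*(\mu,\sigma_1,\sigma_2)=\big(A_i^*\mu,\ \Lambda\sigma_1,\ \Lambda(\sigma_1+\sigma_2)\big),\qquad L^*(g_1,g_2)=\big(g_1\pi_1+g_2\pi_2,\ 0,\ \Lambda g_2\big).
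$$
On the respective cones, the last component of each image dominates the norm of the first. Hence $M_i^*{\cal K}_1\subset{\cal K}_1$ and $L^*{\cal K}_2\subset{\cal K}_1$.

Write $z=(z_1,z_2,z_3)$ and put ${\cal K}:={\cal K}_1\times{\cal K}_1\times{\cal K}_2$. Let $g$ be the first coordinate of $z_3$, and put
$$
z^0:=\big((\mu(0),1,0),0,0\big),\qquad e:=\big((0,1,1),(0,1,1),(0,1)\big).
$$
Let $M_0$ be the identity. The family ${\cal M}$ consists of small positive rational multiples of the projections $\Pi_1,\Pi_2,\Pi_3$ onto the three factors and of the symmetric maps
$$
T_iz:=(M_i^*z_2,M_iz_1,0),\quad i=0,\ldots,\nu,\qquad T_Lz:=(L^*z_3,0,Lz_1).
$$
Then (a) and (b) follow from the definitions and the inclusions above. They imply the upper bound in (c).

Let $Z$ be the closure of the set of positive multiples of the vectors in (c). It is invariant under all the exponentials, and hence under $\Pi_j=\lim_{t\to\infty}\exp(-t)\exp(t\Pi_j)$. If $(z_1,0,0)\in Z$, then
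$$
(0,M_iz_1,0)=\lim_{t\downarrow0}t^{-1}\Pi_2\exp(tT_i)(z_1,0,0)\in Z.
$$
In the same way $T_0$ returns the second component to the first, and $T_L$ produces $(0,0,Lz_1)$. Products of the $M_i$ send $(\mu(0),1,0)$ to vectors $(\mu(m),\sigma_1,0)$, and every $m$ occurs. So $Z$ contains $(0,0,(P_1(m),P_2(m)))$ for all $m$, which proves (c). \h

A control on the sphere can move the contact point in every direction. We therefore need convex potentials that preserve ${\cal K}$ even when their gradients are evaluated at slightly wrong points. With $\kappa:=1/100$ and a scalar variable $s$, let ${\cal Q}$ be the family of polynomials
\begin{align*}
q_S(z,s)&:=\|z\|^2-\la Sz,z\ra-\la e,z\ra\|z\|^2,\qquad S\in{\cal M},\\
q_*(z,s)&:=\big(1+\kappa(1-s)^2\big)\|z\|^2-2\kappa(1-s)\|Gz\|^2-(2-s)\la e,z\ra\|z\|^2.
\end{align*}
The cubic terms provide the safety margin. The variable $s$ records the ratio in (c), because
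\begin{equation}\label{ds}
\partial_sq_*(z,s)=2\kappa\big(s\|z\|^2-g(z)^2\big)+\la e,z\ra\|z\|^2.
\end{equation}

\begin{proposition}{\bf(robust convex potentials).}\label{pot} For small $\rho>0$, every $q\in{\cal Q}$ is convex on $\Omega:=\{\|z\|\le\rho,\ |s|\le1\}$ and satisfies $\|z\|^2/4\le q\le2\|z\|^2$ there. Suppose that $(z',s')\in\Omega$ and $\|(z,s)-(z',s')\|\le\|z'\|^3$, and put $F:=-\nabla_zq(z',s')$. Then:

{\bf(a)} $F=\sigma z+Bz+w$, where $w\in{\cal K}$, $B{\cal K}\subset{\cal K}$, and the scalar $\sigma$ and the matrix $B$ are continuous functions of $(z',s')$.

{\bf(b)} $\|F+2z\|\le\frac32\|z\|$.

{\bf(c)} If $z\in{\cal K}$, then $\partial_sq(z',s')\ge0$ when $s\ge\beta$, and $\partial_sq(z',s')\le0$ when $s\le-1/2$.
\end{proposition}
{\bf Proof.} For small $\rho$, the bounds for $q$, the convexity of $q_S$, and (b) follow from the quadratic terms. By \eqref{ds}, on $\Omega$ we also have
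$$
\nabla^2_{zz}q_*\succeq I,\qquad\partial_s^2q_*=2\kappa\|z\|^2,\qquad\|\nabla_z\partial_sq_*\|\le9\kappa\|z\|.
$$
Since $81\kappa^2\le2\kappa$, the Hessian of $q_*$ is positive semidefinite.

Differentiation gives $F=\sigma z'+Bz'+c\|z'\|^2e$, where $(B,c)=(2S,1)$ for $q_S$ and $(B,c)=(4\kappa(1-s')G,\,2-s')$ for $q_*$. In both cases $B{\cal K}\subset{\cal K}$ and $c\ge1$. Thus (a) holds with $w=c\|z'\|^2e+O(\|z'\|^3)$, which lies in ${\cal K}$ because $e$ is an interior point.

Part (c) concerns only $q_*$. We have $\partial_sq_*(z',s')=\partial_sq_*(z,s)+O(\|z\|^4)$. By \eqref{ds} and Proposition~\ref{mat}(b), $\partial_sq_*(z,s)\ge\|z\|^3/2$ for $s\ge\beta$. For $s\le-1/2$ we have $\partial_sq_*(z,s)\le-\kappa\|z\|^2+O(\|z\|^3)$. This proves (c). \h

\noindent{\bf Proof of Theorem~\ref{main}.} (i) Proposition~\ref{err} gives $V\le V_k+Kk^{-1/6}$ for all $k\ge k_0$, and we may take $K$ to be an integer. By rate independence, any feasible control can be reparametrized with constant speed. The same proposition then gives $\limsup V_k\le V$. The numbers $V_k$ are computable uniformly in $k$ by quantifier elimination \cite{bpr}. So $V=\inf_{k\ge k_0}(V_k+Kk^{-1/6})$ is upper semicomputable.

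(ii) Take $\beta$ as in Proposition~\ref{mat}.

{\em Step 1: the set.} Fix a rational $\rho$ so small that Proposition~\ref{pot} holds and that $r:=\rho/12$ satisfies $8\rho^6<r\le1/16$. The state is $x=(z,s,b)$, where $b$ has a coordinate $b_0$ and one coordinate $b_q$ for each $q\in{\cal Q}$. Denote the corresponding unit vectors by ${\bf e}_0$ and ${\bf e}_q$. Define $C$ by
\begin{gather}
\|z\|^2\le\rho^2,\qquad-1\le s\le1,\qquad-1\le b_0\le1,\label{box}\\
\la z^0,z\ra\ge-r,\qquad-r\le b_q\le r-q(z,s)^3\quad(q\in{\cal Q}).\label{walls}
\end{gather}
This set is compact and convex, and the origin is an interior point. Since $q^3<r$ on $\Omega$, at most one of the two constraints on $b_q$ is active. If both constraints that involve only $z$ are active, then $z$ is not parallel to $z^0$. It follows that the active gradients are linearly independent. Put $x_0:=0$.

{\em Step 2: every control with $\|u(t)\|\le r$ gives $s(t)\le\beta$.} Write $x-u=(z',s',b')$, and let $u_q:=\la u,{\bf e}_q\ra$. We argue up to the first time when a constraint in \eqref{box} becomes active at $x-u$. By linear independence, there are integrable nonnegative multipliers of the constraints in \eqref{walls}, each vanishing when its constraint is inactive, such that
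\begin{equation}\label{dyn}
(\dot z,\dot s)=\lambda\,(z^0,0)-\sum_{q\in{\cal Q}}3\lambda_q^+q(z',s')^2\,\nabla q(z',s'),\qquad\dot b_q=\lambda_q^--\lambda_q^+,\qquad\dot b_0=0.
\end{equation}
If $\lambda_q^->0$, then $b_q=u_q-r\le0$. Hence $b_q\le0$ at all times. If $\lambda_q^+>0$, then $r+u_q=q(z',s')^3+b_q\le8\|z'\|^6$. The norm constraint now gives
$$
\|(z,s)-(z',s')\|^2\le r^2-u_q^2\le2r(r+u_q)\le\|z'\|^6.
$$
So Proposition~\ref{pot} applies to every nonzero term of the sum in \eqref{dyn}.

By part (a), $\dot z=\sigma(t)z+B(t)z+w(t)$ with integrable coefficients, $B(t){\cal K}\subset{\cal K}$, and $w(t)\in{\cal K}$. Remove $\sigma$ by an integrating factor. All the Picard iterates then stay in ${\cal K}$, and hence $z(t)\in{\cal K}$. Part (c) now gives $-1/2\le s(t)\le\beta$.

To bound $z$, put $z^*:=rz^0/2$, so that $\|z^*\|<r$. If $\lambda>0$, then $\la z^0,z\ra\le(\sqrt2-1)r$, and therefore $\la z^0,z-z^*\ra\le0$. By part (b),
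$$
\la F,z-z^*\ra\le-\|z\|^2/2+4r\|z\|\le0\quad\mbox{when }\|z\|\ge8r.
$$
Thus $\|z-z^*\|$ never exceeds $9r$. We obtain $\|z'\|\le11r<\rho$, $|s'|\le1/2+r$, and $|b_0'|\le r$. So the constraints in \eqref{box} never become active, and the conclusions hold on $[0,T]$.

{\em Step 3: controls on the sphere bring $s$ arbitrarily close to $\beta$.} Let $u_0:=-r{\bf e}_0$. Say that the system is {\em at rest} if $b=0$ and $u=u_0$. Controls can be concatenated and rescaled to $[0,T]$. We describe two moves from rest to rest, which are available at reachable states with small $\|z\|$.

For the first move, rotate $u$ along a great circle toward $rz^0/\sqrt2$, regarded as a vector with zero components $s$ and $b$, and then rotate it back. Only the constraint $\la z^0,z'\ra\ge-r$ becomes active. This adds to $z$ any sufficiently small positive multiple of $z^0$.

For the second move, let $z\ne0$, fix $q$, and let $\zeta(\theta)$ solve $d\zeta/d\theta=-\nabla(q^3)(\zeta)$ with $\zeta(0)=(z,s)$. Rotate $u$ toward $-r{\bf e}_q$. After the upper constraint on $b_q$ becomes active, the solution is given by
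$$
(z,s)=\zeta(\theta),\qquad b_q=-\theta,\qquad-u_q=r+\theta-q(\zeta(\theta))^3.
$$
We may stop at any $\theta$ up to the positive root of $\theta=q(\zeta(\theta))^3$. Next rotate $u$ back through $u_0$ to $r{\bf e}_q$, so that the lower constraint returns $b_q$ to zero, and come to rest. Along the flow, $\|z\|$ decreases by Proposition~\ref{pot}(b) and does not vanish in finite time. So finitely many repetitions traverse any finite arc of this flow. Its oriented orbits are those of $-\nabla q$.

Let ${\cal R}$ be the closure of the set of pairs $(z,s)$ reachable at rest. For small $\|z\|$, continuity shows that ${\cal R}$ is invariant under the first move and under the flows of all $-\nabla q$. The flow of $-\nabla q_S$ sends $z$ to zero without changing $s$. Hence $(z,s)\in{\cal R}$ with small $\|z\|$ implies $(0,s)\in{\cal R}$. Put
$$
\bar s:=\max\{s\mid(0,s)\in{\cal R}\}\ge0,
$$
and suppose that $\bar s<\beta$. For small $\ve>0$ we have $(\ve z^0,\bar s)\in{\cal R}$. The linearization of $-\nabla_zq_S$ at zero is $2(S-I)$. By Proposition~\ref{mat}(c), a fixed finite composition of these flows leads to points
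$$
\big(\ve\bar z+o(\ve),\bar s\big)\in{\cal R},\qquad\mbox{where }g(\bar z)^2>\bar s\|\bar z\|^2.
$$
By \eqref{ds}, $\partial_sq_*<0$ at such a point when $\ve$ is small. The flow of $-\nabla q_*$ then increases $s$, which contradicts the definition of $\bar s$. Thus $\sup s(T)=\beta$ for the sphere. The same holds for the ball with $u_0=0$, since $u$ can first move to $-r{\bf e}_0$ without any contact.

{\em Step 4: normalization.} Given an upper semicomputable $\gamma$, choose a rational $c$ with $\beta:=c-\gamma\in(0,1/2)$. Translate $C$ and $x_0$ by $-c$ along the $s$-axis. Then $\inf(-s(T))=\gamma$. Finally, dilate the state space by $1/r$ and take $\varphi(x):=-rs$. This makes the radius equal to one and preserves the value. The dimension does not depend on $\gamma$, by Proposition~\ref{mat}. \h

\section{Concluding Remarks}

For costs that do not involve velocities, the norm constraint suffices to make polyhedral sweeping control problems solvable in value by discrete approximations, with an algebraic rate. For compact convex semialgebraic sets over the rationals, such a rate persists for almost all balls. A particular sphere or ball may nevertheless produce a value that no algorithm computes.

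Our results concern optimal values and nearly optimal controls. They do not give convergence to a prescribed local minimizer, and they do not cover endpoint constraints or costs that depend on velocities. We do not claim that the exponents in Theorem~\ref{rate1} are sharp. The proof of Theorem~\ref{rate2} uses the fact that balls are nested, and we do not know whether an algebraic rate holds for almost every sphere. The dimension in Theorem~\ref{main} comes from a universal Diophantine equation and is very large. It would be interesting to find the least dimension in which a noncomputable value occurs.

\end{document}
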